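# On the Price of Personalization in Sample-Bounded Evidence Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidence synthesis is increasingly asked to speak about particular patients, and to do so without extrapolating. Non-negative balancing weights serve both aims, but their theory lets the target sample grow with the studies. We ask how small the target can be. For a cohort of $k$ patients with $p$ covariates, drawn from the study population itself, personalization by least squares inflates the variance by an average factor of $1+p/k$. We show that, for every log-concave covariate distribution, the factor for sample-bounded weights is infinite when $k=1$ and is $\exp\{\Theta(p/k)\}$ for all $k\ge2$, with universal constants. It never exceeds $(4+18p/k)\{k/(k-1)\}^p$, and the exponential rate $2^p$ for pairs is attained. No estimator free of sign reversal pays less, even if it is nonlinear or biased. With $n$ individuals, the smallest cohort that can be matched has size of order $p/\log(n/p)$. For single patients, the degrees of freedom of sample-bounded regression diverge at a rate determined by the vertex counts of random convex hulls.

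**Keywords:** Balancing weights; Effective sample size; Half-space depth; Log-concavity; Meta-analysis

## 1 Introduction

Meta-analysis has been moving from a single pooled effect toward effects for stated target populations (Dahabreh et al. 2020). A narrower target makes the answer more useful to a clinician, but leaves fewer participants who resemble the patients in question.

Shi and Zubizarreta (2025) handle this tension with weights that are *personalized*, in that they reproduce the covariate profile of the target, and *sample-bounded*, in that they are non-negative and sum to one. Non-negativity excludes sign reversal, in which raising an outcome lowers the estimated mean of its treatment group. Their asymptotic theory lets the target sample grow in proportion to the studies, whereas one of their case studies targets three individual patients. How many patients must a target contain before sample-boundedness becomes affordable?

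Earlier work leaves this question open for three reasons. First, the weighting literature mostly holds the target population fixed. Under overlap, non-negative balancing weights exist in large samples (Zhao and Percival 2017), and for adjustment between trial arms the sign constraint is eventually inactive (Irish et al. 2026). At Mahalanobis distance $\Delta$ from the study mean, regression weights retain a fraction $1/(1+\Delta^2)$ of the sample size, and no balancing weights retain more (Chattopadhyay and Zubizarreta 2023; "Sharp bounds" 2027). This bound ignores signs, and it turns out to be exponentially optimistic for small targets.

Second, minimum-variance non-negative weights (Zubizarreta 2015; Jackson et al. 2021) are optimal by construction only among weighted averages. A nonlinear or biased estimator might avoid sign reversal more cheaply.

Third, the relevant geometry has mainly been developed for one random point. Whether a profile can be matched depends on its half-space depth (Hayakawa et al. 2023). One draw from a log-concave distribution on $\mathbb R^p$ has exponentially small depth (Brazitikos et al. 2024; Klartag and Lehec 2025). Its inverse depth has finite moments of order $c/p$ (Giannopoulos and Tziotziou 2025; see also Pafis 2026). An average variance, however, requires the first moment, which is infinite.

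We show that averaging two draws always makes this moment finite, and we determine the order of its logarithm for every dimension and cohort size (Theorem 2). The main tool is a pointwise inequality between the densities of consecutive sample means (Theorem 3). The resulting price applies to every estimator free of sign reversal (Theorem 1).

Section 2 describes the setting, and Section 3 defines the price of personalization. Section 4 states the main results. Section 5 finds the smallest cohort that a given sample can support. Section 6 works through three examples. All proofs are in the Supplementary Materials.

## 2 Target cohorts and assumptions

Weights are computed separately by treatment group, so we consider one group. It contains $n$ individuals, pooled over studies, with outcomes $Y_i$ and independent covariates $X_i\in\mathbb R^p$ from a distribution $\mathbb P$. The target is an independent cohort $X_1^*,\dots,X_k^*$, known through its profile
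$$\bar X_k^*=k^{-1}(X_1^*+\dots+X_k^*).$$

**Assumption 1.** The cohort is an i.i.d. sample from $\mathbb P$, and $\mathbb P$ has a log-concave density $f$.

Overlap is thus perfect, and any loss of precision is due to the size of the target alone. Log-concave distributions include Gaussians, products of exponentials, and uniform distributions on convex bodies. Neither symmetry nor independent coordinates are required. We write $\Omega$ for the interior of the support and set $f=0$ outside $\Omega$.

Let $B(x)=(1,x^\top)^\top$. An outcome model is needed only to interpret the weights in terms of risk.

**Assumption 2.** Given the covariates, $Y_i=B(X_i)^\top\beta+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

The estimand at profile $x$ is $m(x)=B(x)^\top\beta$. In particular, $m(\bar X_k^*)$ is the mean outcome of the cohort given its covariates.

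Throughout, $a_+=\max(a,0)$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences and never depend on $n$, $p$, $k$ or $\mathbb P$.

## 3 Methods

### 3.1 Sample-bounded weights and their effective sample size

We use the specification that Shi and Zubizarreta (2025) apply to the HALT-C trial, namely quadratic dispersion and exact balance of the covariate means:
$$\hat w(x)=\arg\min_w\Big\{\sum_i w_i^2:\ \sum_i w_iB(X_i)=B(x),\ w_i\ge0\Big\}.\tag{1}$$
The effective sample size is $N_n(x)=1/\sum_i\hat w_i(x)^2$, with $N_n(x)=0$ if (1) is infeasible. Under Assumption 2, the estimator $\hat m^{+}(x)=\sum_i\hat w_i(x)Y_i$ is unbiased with variance $\sigma^2/N_n(x)$.

For $X\sim\mathbb P$, define
$$s(x)=\inf_{\theta\in\mathbb R^p}\mathbb E\{1+\theta^\top(X-x)\}_+^2.$$
The next result is a convenient form of the usual duality for balancing weights (Bruns-Smith et al. 2025; Shi and Zubizarreta 2025).

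**Proposition 1.** *For any covariate values,*
$$N_n(x)=\min_\theta\sum_{i=1}^n\{1+\theta^\top(X_i-x)\}_+^2.\tag{2}$$
*Under Assumption 1, $N_n(x)/n\to s(x)$ almost surely for each $x\in\Omega$.*

### 3.2 Connection to classical regression

In large samples, $1/s(x)$ is the variance of $\hat m^+(x)$ relative to that of an unweighted mean. We define the *price of personalization* as its average over cohorts,
$$V_k=\mathbb E\{1/s(\bar X_k^*)\}.$$

Removing the sign constraint from (1) gives least squares. It replaces $1/s(x)$ by the smaller quantity $1+(x-\mu)^\top\Sigma^{-1}(x-\mu)$, where $\mu$ and $\Sigma$ are the mean and covariance of $\mathbb P$. Least squares therefore has price exactly $1+p/k$, and $V_k\ge1+p/k$.

## 4 Theoretical results

### 4.1 Optimality among estimators free of sign reversal

Call an estimator *monotone* if it is non-decreasing in each $Y_i$. It may be nonlinear, and it may depend in any way on the covariates, the profile and $\sigma$.

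**Theorem 1.** *Suppose Assumption 2 holds, and condition on the covariates.*

*(a) For every $x$,*
$$\inf_{\hat m\ \mathrm{monotone}}\ \sup_\beta\ \mathbb E_\beta\{\hat m-m(x)\}^2=\sigma^2/N_n(x).$$
*The infimum is attained by $\hat m^+(x)$ whenever (1) is feasible.*

*(b) Under the prior $\beta\sim\mathcal N(0,\gamma^2\,\mathrm{Id})$, the smallest Bayes risk of a monotone estimator is*
$$R_n(x)=\min_{w\ge0}\Big\{\sigma^2\|w\|^2+\gamma^2\Big\|\sum_iw_iB(X_i)-B(x)\Big\|^2\Big\}.$$
*If Assumption 1 also holds, then averaging over covariates and cohorts gives $\liminf_n n\,\mathbb E R_n(\bar X_k^*)\ge\sigma^2V_k$ for every fixed $\gamma>0$.*

Thus $V_k$ measures the cost of excluding sign reversal by any method. Changing the dispersion measure cannot lower it. By part (b), allowing approximate balance cannot lower it asymptotically, even when the coefficients are known to be of moderate size.

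The theorem extends to treatment effects when each group has its own coefficients. Monotone then means non-decreasing in treated outcomes and non-increasing in control outcomes, and the two groups' risks add.

### 4.2 The price of a cohort

Let $D(x)=\inf_{\|v\|=1}\Pr\{v^\top(X-x)\ge0\}$ denote the half-space depth of $x$. Our main result is the following.

**Theorem 2.** *Suppose Assumption 1 holds. Then $V_1=\infty$. For every $k\ge2$ and $p\ge1$:*

*(a)* $\displaystyle V_k\le\mathbb E\frac1{D(\bar X_k^*)}\le\Big(4+\frac{18p}{k}\Big)\Big(\frac{k}{k-1}\Big)^p.$

*(b)* $e^{cp/k}\le V_k\le e^{Cp/k}.$

*(c) $1/s(\bar X_k^*)\ge e^{cp/k}$ with probability at least $1-Ce^{-cp}$.*

A target of one patient always has infinite price, and a target of two never does. From two patients on, sample-boundedness turns the linear price of least squares into an exponential one. It therefore costs a bounded factor relative to least squares exactly when $p/k$ is bounded. Part (c) shows that the exponential loss affects typical cohorts as well as the average.

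The upper bounds also allow partial overlap. Suppose the cohort has a log-concave density $t$, and the study density is at least $t/M$. Then $s$ and $D$ are at least $1/M$ times their values under $t$, so the upper bounds hold with an extra factor $M$. The pooled studies need not be log-concave and may extend beyond the target support.

The lower bounds follow from known estimates, including the slicing theorem. The upper bounds are the main contribution. To state the inequality behind them, let $g_k$ be the density of $\bar X_k^*$ and let
$$I(x)=\sup_\theta\big[-\log\mathbb E\,e^{\theta^\top(X-x)}\big]$$
be the Cramér transform of $\mathbb P$.

**Theorem 3.** *Under Assumption 1, for every $k\ge2$ and $x\in\Omega$,*
$$e^{I(x)}g_k(x)\le\Big(\frac k{k-1}\Big)^p g_{k-1}(x).\tag{3}$$
*Consequently, $\mathbb E\,e^{jI(\bar X_k^*)}\le(1-j/k)^{-p}$ for all integers $0\le j<k$.*

The cost of reaching $x$ is roughly $e^{I(x)}$. Inequality (3) says that each additional patient makes $x$ rarer as a profile by this same factor, apart from a change of scale.

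The moment bound has the form obtained by Agrawal (2020) for the multinomial distribution. The proof combines exchangeability with log-concavity, as does the entropy inequality of Cover and Zhang (1994).

### 4.3 Finite samples and single patients

Program (1) is infeasible with positive probability at every $n$, so we work with $1+N_n$. Let
$$W(x)=\min\{j:\ x\in\mathrm{conv}(X_1,\dots,X_j)\}$$
be the number of individuals needed to match $x$.

**Proposition 2.** *For any $\mathbb P$ with finite second moments and any $x$ with $D(x)>0$,*
$$\frac{n+1}{1+ns(x)}\le\mathbb E\frac{n+1}{1+N_n(x)}\le3\,\mathbb E\min\{W(x),n+1\}\le\frac{6(p+1)}{D(x)}.\tag{4}$$
*Under Assumption 1, $\mathbb E[(n+1)/\{1+N_n(\bar X_k^*)\}]\to V_k$ for every $k\ge2$.*

The last inequality in (4) is due, up to constants, to Hayakawa et al. (2023). Together with Theorem 2, the proposition bounds the price of a cohort uniformly in $n$.

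For a single patient, we ask how fast the price diverges. Personalize the analysis to each study participant in turn. The fitted values form a linear smoother with degrees of freedom
$$\mathrm{df}_n=\sum_{i=1}^n\hat w_i(X_i).$$
For least squares, the corresponding trace is $p+1$. Let $h_j$ be the expected number of vertices of $\mathrm{conv}(X_1,\dots,X_j)$, and put $H_n=\sum_{j=1}^nh_j/j$.

**Theorem 4.** *We have $\mathrm{df}_n=\sum_i1/N_n(X_i)$. Under Assumption 1, for all $n\ge2$,*
$$\max\Big\{\frac{H_n}{15(p+1)},\ \frac{\log n}4\Big\}\le\mathbb E\,\mathrm{df}_n\le3H_n.$$

For fixed $p\ge2$, classical vertex counts (Raynaud 1970; Bárány and Larman 1988) give the following orders.

| Covariate distribution | $h_n$ | $\mathbb E\,\mathrm{df}_n$ |
|---|---|---|
| Gaussian | $(\log n)^{(p-1)/2}$ | $(\log n)^{(p+1)/2}$ |
| Uniform on a polytope | $(\log n)^{p-1}$ | $(\log n)^p$ |
| Uniform on a ball | $n^{(p-1)/(p+1)}$ | $n^{(p-1)/(p+1)}$ |

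By Theorem 1, $\sigma^2\mathrm{df}_n/n$ is the monotone minimax risk averaged over participants. Under Assumption 1, it is never of parametric order, even though the linear model is correct. On the ball it is of order $n^{-2/(p+1)}$.

## 5 Diagnostics for cohort size

The quantities above involve no outcomes, so they can guide the choice of target at the design stage. The next result identifies how finely a given sample can be personalized.

**Theorem 5.** *Suppose Assumption 1 holds and $n\ge2p$.*

*(a) If $k\ge2$ and $k\ge Cp/\log(n/p)$, then $N_n(\bar X_k^*)\ge(n/p)^{1/2}$ with probability at least $1-90(p/n)^{1/4}$.*

*(b) If $k\le cp/\log(n/p)$, then Program (1) is feasible at $\bar X_k^*$ with probability at most $C/p$.*

When $p$ and $n/p$ are large, the smallest cohort that can typically be matched thus has size of order $\max\{1,p/\log(n/p)\}$. Enlarging the meta-analysis helps only logarithmically, whereas reducing the number of balanced covariates helps almost proportionally.

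The same scale governs the neighborliness of Gaussian polytopes (Donoho and Tanner 2009), which concerns subsets of the sample itself. Theorem 5 concerns new patients and covers every log-concave distribution.

## 6 Case studies

The examples use two comparisons from Lemma S.1 below: $D\le s\le(e^2/2)D$ and $e^{I}\le1/s\le(4+6I)e^{I}$.

### 6.1 Gaussian covariates

After standardization, $I(x)=\|x\|^2/2$ and $e^Ig_k=\{k/(k-1)\}^{p/2}g_{k-1}$. Hence
$$\Big(\frac k{k-1}\Big)^{p/2}\le V_k\le\Big(4+\frac{3p}{k-1}\Big)\Big(\frac k{k-1}\Big)^{p/2}.$$
The exponent in Theorem 2(a) is therefore within a factor of two of the best possible for every $k$.

The table compares this lower bound with the price of least squares. The value $p=18$ is the number of covariates in the HALT-C analysis; the entries are Gaussian benchmarks and do not use those data.

| | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|
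| $p=18$, least squares | 10 | 7 | 4.6 |
| $p=18$, sample-bounded, at least | 512 | 38 | 7.4 |
| $p=60$, least squares | 31 | 21 | 13 |
| $p=60$, sample-bounded, at least | $10^9$ | $1.9\times10^5$ | 807 |

### 6.2 Uniform covariates on a ball

For a ball $K$, we have $g_2(x)=2^p|K\cap(2x-K)|/|K|^2$. The intersection consists of two congruent caps, each of volume $D(x)|K|$. Thus $\mathbb E\{1/D(\bar X_2^*)\}=2^{p+1}$ exactly, and
$$2^{p-1}\le V_2\le2^{p+1}.$$
For pairs of patients, Theorem 2(a) is sharp up to a factor of order $p$.

### 6.3 Heavy tails

Log-concavity cannot be replaced by a finite number of moments. Let $p=1$ and $\Pr(X>t)=t^{-a}$ for $t\ge1$, where $a>2$. For $x\ge2$, the choice $\theta=2/x$ gives $s(x)\le\mathbb E(2X/x-1)_+^2$, which is a constant multiple of $x^{-a}$. Since $\bar X_k^*\ge X_1^*/k$ has an infinite $a$th moment, $V_k=\infty$ for every $k$.

## 7 Concluding remarks

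Personalization and sample-boundedness are compatible at bounded cost when the target has at least a constant number of patients per balanced covariate. For smaller targets the cost grows exponentially in $p/k$, and for one patient its average diverges. These conclusions hold under perfect overlap and a correct linear model, and they apply to every estimator free of sign reversal.

Two questions remain open. For $k\ge3$, we have located the worst-case exponential rate only between $\{k/(k-1)\}^{p/2}$ and $\{k/(k-1)\}^{p}$. In addition, squares and binary indicators do not give log-concave basis vectors. For such bases, the smallest cohort with a finite price may differ from two.

## References

Agrawal, R. (2020), "Finite-sample concentration of the multinomial in relative entropy," *IEEE Transactions on Information Theory*, 66, 6297–6302.

Bárány, I. and Larman, D. G. (1988), "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, 35, 274–291.

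Borell, C. (1974), "Convex measures on locally convex spaces," *Arkiv för Matematik*, 12, 239–252.

Brazitikos, S. and Chasapis, G. (2024), "Sharp estimates for the Cramér transform of log-concave measures and geometric applications," arXiv:2405.07253.

Brazitikos, S., Giannopoulos, A., and Pafis, M. (2024), "Half-space depth of log-concave probability measures," *Probability Theory and Related Fields*, 188, 309–336; arXiv:2201.11992.

Bruns-Smith, D., Dukes, O., Feller, A., and Ogburn, E. L. (2025), "Augmented balancing weights as linear regression," *Journal of the Royal Statistical Society Series B*, qkaf019.

Carl, B. and Pajor, A. (1988), "Gelfand numbers of operators with values in a Hilbert space," *Inventiones Mathematicae*, 94, 479–504.

Chattopadhyay, A. and Zubizarreta, J. R. (2023), "On the implied weights of linear regression for causal inference," *Biometrika*, 110, 615–629.

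Clarkson, K. L. (1995), "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, 42, 488–499.

Cover, T. M. and Zhang, Z. (1994), "On the maximum entropy of the sum of two dependent random variables," *IEEE Transactions on Information Theory*, 40, 1244–1246.

Dahabreh, I. J., Petito, L. C., Robertson, S. E., Hernán, M. A., and Steingrimsson, J. A. (2020), "Toward causally interpretable meta-analysis," *Epidemiology*, 31, 334–344.

Donoho, D. L. and Tanner, J. (2009), "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *Journal of the American Mathematical Society*, 22, 1–53.

Efron, B. (1965), "The convex hull of a random set of points," *Biometrika*, 52, 331–343.

Giannopoulos, A. and Tziotziou, N. (2025), "Moments of the Cramér transform of log-concave probability measures," arXiv:2503.19528.

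Gluskin, E. D. (1989), "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Mathematics of the USSR-Sbornik*, 64, 85–96.

Hayakawa, S., Lyons, T., and Oberhauser, H. (2023), "Estimating the probability that a given vector is in the convex hull of a random sample," *Probability Theory and Related Fields*, 185, 705–746.

Irish, K., Zubizarreta, J., and Luedtke, A. (2026), "Simple covariate adjustment for many estimands using stable balancing weights," arXiv:2609.01638.

Jackson, D., Rhodes, K., and Ouwens, M. (2021), "Alternative weighting schemes when performing matching-adjusted indirect comparisons," *Research Synthesis Methods*, 12, 333–346.

Klartag, B. and Lehec, J. (2025), "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geometric and Functional Analysis*, 35.

Pafis, M. (2026), "Cramér transform, half-space depth and threshold phenomena for convex bodies," arXiv:2608.29972.

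Paouris, G. (2006), "Concentration of mass on convex bodies," *Geometric and Functional Analysis*, 16, 1021–1049.

Pinelis, I. (1998), "Optimal tail comparison based on comparison of moments," in *High Dimensional Probability*, Birkhäuser, 297–314.

Prékopa, A. (1973), "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

Raynaud, H. (1970), "Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. I," *Journal of Applied Probability*, 7, 35–48.

"Sharp bounds and inference for treatment effects in a population known only through aggregate data" (2027), arXiv:2612.47287.

Shi, W. and Zubizarreta, J. R. (2025), "On the use of weighting for personalized and transparent evidence synthesis," arXiv:2509.00228.

Zhao, Q. and Percival, D. (2017), "Entropy balancing is doubly robust," *Journal of Causal Inference*, 5.

Zubizarreta, J. R. (2015), "Stable weights that balance covariates for estimation with incomplete outcome data," *Journal of the American Statistical Association*, 110, 910–922.

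## A Supplementary Materials

### A.1 Results used from the literature

A random vector is *isotropic* if it has mean zero and identity covariance.

**(F1)** Log-concave densities are bounded and have all moments. Their marginals, convolutions and one-dimensional survival functions are log-concave (Prékopa 1973; Borell 1974).

**(F2)** There is a universal $C_0\ge1$ such that every real $Z$ with a log-concave density satisfies
$$\mathbb E\,e^{t(Z-\mathbb EZ)/a}\le e^{C_0t^2}\quad\text{for }|t|\le1/C_0,$$
where $a=\mathbb E|Z-\mathrm{med}\,Z|$. This is the sub-exponential form of Borell's (1974) lemma, using $\mathbb E|Z-\mathbb EZ|\le2a$.

**(F3)** An isotropic log-concave density on $\mathbb R^p$ is bounded by $C^p$ (Klartag and Lehec 2025).

**(F4)** There are universal $c_0,p_0>0$ such that, for $p\ge p_0$, every $Z\in\mathbb R^p$ with a log-concave density and Cramér transform $I_Z$ satisfies $\mathbb E\,e^{-I_Z(Z)}\le e^{-c_0p}$. This is inequality (1.2) of Brazitikos et al. (2024, arXiv version), combined with (F3) and affine invariance.

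**(F5)** If $Z\in\mathbb R^p$ is isotropic and log-concave, then $\Pr(\|Z\|>C\sqrt p)\le e^{-\sqrt p}$ (Paouris 2006).

**(F6)** The convex hull of $n\ge2p$ points in the unit ball of $\mathbb R^p$ has volume at most $\{C\sqrt{\log(n/p)}/p\}^p$ (Carl and Pajor 1988; Gluskin 1989).

### A.2 Proofs

When $x$ is fixed, we write $q_\theta(y)=1+\theta^\top(y-x)$.

#### A.2.1 Proof of Proposition 1

For feasible $w$ and any $\theta$,
$$1=\sum_iw_iq_\theta(X_i)\le\|w\|\Big\{\sum_iq_\theta(X_i)_+^2\Big\}^{1/2}.$$
Hence $N_n(x)$ is at most the right side of (2).

If (1) is feasible, the Karush–Kuhn–Tucker (KKT) conditions give $\hat w_i=\{a+\eta^\top(X_i-x)\}_+$ for some $a$ and $\eta$. Therefore
$$\|\hat w\|^2=\sum_i\hat w_i\{a+\eta^\top(X_i-x)\}=a,\tag{S.1}$$
and $\theta=\eta/a$ gives equality in (2). If (1) is infeasible, separation gives a $\theta$ with $\theta^\top(X_i-x)\le-1$ for all $i$, so both sides vanish.

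The convex functions $\theta\mapsto n^{-1}\sum_iq_\theta(X_i)_+^2$ converge almost surely on a countable dense set, and hence locally uniformly, to $\mathbb Eq_\theta(X)_+^2$. This limit is at least
$$\|\theta\|^2\min_{\|v\|=1}\mathbb E\{v^\top(X-x)\}_+^2,$$
so it is coercive when $x\in\Omega$. By convexity, the minima converge. ∎

#### A.2.2 Proof of Theorem 1

We begin with (b). Under the prior, $(m(x),Y)$ is centered Gaussian and $\Gamma=\mathrm{Cov}(Y)$ is nonsingular. The objective defining $R_n(x)$ equals $\mathbb E\{m(x)-w^\top Y\}^2$. Let $w$ minimize it over $w\ge0$, and set $r=m(x)-w^\top Y$. By the KKT conditions, $\kappa=\mathbb E(rY)$ satisfies $\kappa\le0$ and $\kappa^\top w=0$.

Let $\hat m$ be monotone with finite Bayes risk, so that $\mathbb E\hat m^2<\infty$. We use Gaussian integration by parts. The function
$$u\mapsto\mathbb E\,\hat m(Y+u)=\mathbb E\big[\hat m(Y)\exp(u^\top\Gamma^{-1}Y-u^\top\Gamma^{-1}u/2)\big]$$
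is finite, differentiable and non-decreasing in each coordinate. Its gradient at zero, $\mathbb E(\hat m\,\Gamma^{-1}Y)$, is therefore non-negative. Since $\mathbb E(r\mid Y)=\kappa^\top\Gamma^{-1}Y$, it follows that $\mathbb E(r\hat m)\le0$. Thus
$$\mathbb E\{m(x)-\hat m\}^2=\mathbb Er^2-2\,\mathbb E(r\hat m)+\mathbb E(\hat m-w^\top Y)^2\ge R_n(x),$$
with equality for the monotone estimator $w^\top Y$.

Next fix $\theta$, and write $q_\theta(y)=\lambda^\top B(y)$, so that $\lambda^\top B(x)=1$. For any $w\ge0$,
$$1\le\|w\|\Big\{\sum_iq_\theta(X_i)_+^2\Big\}^{1/2}+\|\lambda\|\,\Big\|B(x)-\sum_iw_iB(X_i)\Big\|.$$
The Cauchy–Schwarz inequality gives
$$R_n(x)\ge\Big\{\sigma^{-2}\sum_iq_\theta(X_i)_+^2+\gamma^{-2}\|\lambda\|^2\Big\}^{-1}.\tag{S.2}$$
Jensen's inequality yields $\liminf_nn\,\mathbb ER_n(x)\ge\sigma^2/\mathbb Eq_\theta(X)_+^2$. Optimizing over $\theta$ and applying Fatou's lemma in $x$ completes (b).

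For (a), maximum risk is at least Bayes risk. Take $\theta$ attaining (2), and let $\gamma\to\infty$ in (S.2). This gives the lower bound $\sigma^2/N_n(x)$, which $\hat m^+(x)$ attains when it exists.

For two treatment groups, change the signs of the control outcomes and coefficients and use independent priors. The same argument applies, and the minimization defining the Bayes risk separates over groups. ∎

#### A.2.3 Proof of Theorems 2 and 3

We first compare $s$, $D$ and $I$. The constant $e^2/2$ is that of Pinelis (1998), and inequalities of the type in part (b) appear in Brazitikos and Chasapis (2024).

**Lemma S.1.** *Under Assumption 1, the following hold on $\Omega$:*

*(a) $D\le s\le\min\{(e^2/2)D,\ e^{-I}\}$;*

*(b) $1/D\le(4+6I)e^I$;*

*(c) $1/s\le e^{CI}$.*

*Proof.* The inequalities $1\{t\ge0\}\le(1+t)_+^2\le e^{2t}$ give $D\le s\le e^{-I}$.

Fix a unit vector $v$. Put $Z=v^\top(X-x)$ and $\Pr(Z\ge0)=e^{-u}$. The log survival function of $Z$ is concave, with slope $-\lambda<0$ at zero. Hence $\Pr(\lambda Z\ge t)\le\min(1,e^{-u-t})$ for every real $t$. In other words, $\lambda Z$ is stochastically dominated by $\xi-u$, where $\xi$ is standard exponential.

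Because $\mathbb E(\xi-b)_+^2\le2e^{-b}$ for all real $b$,
$$s(x)\le\mathbb E(1+\lambda Z/2)_+^2\le\tfrac14\,\mathbb E(\xi-u+2)_+^2\le\tfrac12e^{2-u}.$$
Minimizing over $v$ proves (a).

If $u\ge1$, take $t=1-1/u$. Then $\mathbb Ee^{t\lambda Z}\le e^{-tu}/(1-t)=ue^{1-u}$, so
$$I(x)\ge u-1-\log u\ge u/2-\log2.$$
It follows that
$$e^u\le e\,u\,e^{I(x)}\le2e\{\log2+I(x)\}e^{I(x)}\le\{4+6I(x)\}e^{I(x)}.$$
The final bound is trivial if $u<1$. Maximizing over $v$ proves (b).

Parts (a) and (b) imply (c) when $I(x)\ge1/(4C_0)$. Suppose then that $I(x)<1/(4C_0)$. Fix $\theta\neq0$ and now put $Z=\theta^\top(X-x)$. If $\mathbb EZ\ge0$, Jensen's inequality gives $\mathbb E(1+Z)_+^2\ge1$.

Otherwise let $\delta=-\mathbb EZ/a$, with $a$ as in (F2). Applying (F2) with $t=\min(\delta,1)/(2C_0)$ gives
$$I(x)\ge t\delta-C_0t^2\ge\min(\delta,1)^2/(4C_0).$$
Thus $\delta^2\le4C_0I(x)<1$. The variable $\omega=1+\delta\,\mathrm{sign}(Z-\mathrm{med}\,Z)$ is non-negative, with $\mathbb E\omega=1$, $\mathbb E(\omega Z)=0$ and $\mathbb E\omega^2=1+\delta^2$. Consequently,
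$$1=\mathbb E\{\omega(1+Z)\}\le\{(1+\delta^2)\,\mathbb E(1+Z)_+^2\}^{1/2}.$$
As $\theta$ was arbitrary, $1/s(x)\le1+4C_0I(x)$. This proves (c). ∎

*Proof of Theorem 3.* Let $f_j$ be the $j$-fold convolution of $f$. It is bounded, log-concave and positive exactly on $j\Omega$, and $g_j(x)=j^pf_j(jx)$.

Fix $x\in\Omega$ and condition a cohort on having profile $x$. Explicitly, let $(Z_1,\dots,Z_{k-1})$ have density $\prod_{i=1}^kf(z_i)/f_k(kx)$, where $z_k=kx-\sum_{i<k}z_i$, and define $Z_k$ in the same way. Permuting the $k$ points preserves both this density and Lebesgue measure. The $Z_i$ therefore have the common density
$$\pi(z)=f(z)f_{k-1}(kx-z)/f_k(kx).$$
This density is at most a constant times $f$, so the $Z_i$ are integrable. They sum to $kx$, and hence each has mean $x$.

The density $\pi$ is concentrated on the open convex set $G=kx-(k-1)\Omega$, which contains $x$. For any $\theta$, the function
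$$\varphi(z)=e^{\theta^\top(z-x)}/f_{k-1}(kx-z)$$
is log-convex, and thus convex, on $G$. By Jensen's inequality,
$$\mathbb Ee^{\theta^\top(X-x)}\ge\int_Ge^{\theta^\top(z-x)}f(z)\,dz=f_k(kx)\,\mathbb E\varphi(Z_1)\ge\frac{f_k(kx)}{f_{k-1}\{(k-1)x\}}.$$
Taking the infimum over $\theta$ gives $e^{I(x)}f_k(kx)\le f_{k-1}\{(k-1)x\}$, which is (3). Iterating gives $e^{jI}g_k\le\{k/(k-j)\}^pg_{k-j}$, and integrating proves the moment bound. ∎

The case $k=2$ of Theorem 2 needs a separate argument. It is a functional version of the comparison between caps and Macbeath regions used by Bárány and Larman (1988).

**Lemma S.2.** *Under Assumption 1, $\mathbb E\{1/D(\bar X_2^*)\}\le(2+8p)2^p$.*

*Proof.* We use the standard fact that a vector $Z$ with log-concave density $g$ on $\mathbb R^p$ satisfies
$$\mathbb E\log\{\|g\|_\infty/g(Z)\}\le p.\tag{S.3}$$
Indeed, for $0<t<1$, integrating $g(z)^tg(z_0)^{1-t}\le g\{tz+(1-t)z_0\}$ gives $\mathbb E\{g(z_0)/g(Z)\}^{1-t}\le t^{-p}$. Apply Jensen's inequality, let $t\uparrow1$, and take the supremum over $z_0$.

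Fix $x\in\Omega$, and let $\ell$ be a subgradient of $-\log f$ at $x$. Write
$$f(x+z)=f(x)\exp\{-\ell^\top z-b(z)\},$$
where $b$ is convex, takes values in $[0,\infty]$, and vanishes at zero. Put $r(z)=b(z)+b(-z)$ and $J=\int e^{-r}$. Then $f_2(2x)=f(x)^2J$. Let $Z$ have the even log-concave density $e^{-r}/J$.

The function $z\mapsto f(x+z)$ dominates the even function $f(x)\exp\{-|\ell^\top z|-r(z)\}$. Every half-space through the origin carries half the integral of an even function. Therefore
$$D(x)\ge\tfrac12f(x)J\,\mathbb Ee^{-|\ell^\top Z|}=\frac{f_2(2x)}{2f(x)}\,\mathbb Ee^{-|\ell^\top Z|}.\tag{S.4}$$

If $\ell\ne0$, then $|\ell^\top Z|$ has a non-increasing density on $(0,\infty)$. It is thus distributed as $UR$, with $U$ uniform on $(0,1)$ and independent of some $R>0$. Hence
$$\mathbb Ee^{-|\ell^\top Z|}=\mathbb E\frac{1-e^{-R}}R\ge\mathbb E\frac1{1+R}\ge\frac1{1+2\,\mathbb E|\ell^\top Z|}.$$
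The resulting bound also holds when $\ell=0$.

Let $T(x)=\log\{\|f\|_\infty/f(x)\}$. The inequalities $f(x\pm z)\le\|f\|_\infty$ imply $|\ell^\top z|\le T(x)+r(z)$. By (S.3), $\mathbb Er(Z)\le p$. Substituting in (S.4) gives
$$\frac{g_2(x)}{D(x)}\le2^{p+1}f(x)\{1+2T(x)+2p\}.$$
Integrate over $x$, using $\mathbb ET(X)\le p$ from (S.3). ∎

*Proof of Theorem 2.* The two half-spaces orthogonal to the first coordinate axis show that
$$D(X_1^*)\le\min(U,1-U),\tag{S.5}$$
where $U$ is uniform on $(0,1)$. Lemma S.1(a) then gives $V_1=\infty$.

*Part (a).* The first inequality is Lemma S.1(a). For $k=2$, the second follows from Lemma S.2. For $k\ge3$, Lemma S.1(b) and (3) give
$$\mathbb E\frac1{D(\bar X_k^*)}\le\int(4+6I)e^Ig_k\le\Big(\frac k{k-1}\Big)^p\{4+6\,\mathbb EI(\bar X_{k-1}^*)\}.$$
By Jensen's inequality and Theorem 3,
$$\mathbb EI(\bar X_{k-1}^*)\le p\log\frac{k-1}{k-2}\le\frac p{k-2}\le\frac{3p}k.$$

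*Upper bound in (b).* By Lemma S.1(c), there is a universal integer $j\ge1$ with $1/s\le e^{jI}$. If $k\ge2j$, Theorem 3 gives
$$V_k\le(1-j/k)^{-p}\le e^{2jp/k}.$$
If $2\le k<2j$, then $4\le8jp/k$, and part (a) gives
$$V_k\le(8j+18)(p/k)\,e^{2p/k}\le e^{(8j+20)p/k}.$$

*Lower bound in (b), and part (c).* The vector $\bar X_k^*$ is log-concave, and its Cramér transform is $kI$. For $p\ge p_0$, (F4) therefore gives $\mathbb Ee^{-kI(\bar X_k^*)}\le e^{-c_0p}$. Recall that $1/s\ge e^I$. Jensen's and Markov's inequalities yield
$$V_k\ge e^{c_0p/k},\qquad\Pr\Big\{I(\bar X_k^*)\le\frac{c_0p}{2k}\Big\}\le e^{-c_0p/2}.\tag{S.6}$$
These bounds also hold for $k=1$. For $p<p_0$, we have $V_k\ge1+p/k\ge\exp[p/\{k(1+p_0)\}]$, and (c) holds after enlarging $C$. ∎

#### A.2.4 Proof of Proposition 2

By (2), $\mathbb EN_n(x)\le ns(x)$. Jensen's inequality gives the first bound in (4).

For the others, extend the sample to an infinite i.i.d. sequence. Write $W=W(x)$, $L=n+1$, $W'=\min(W,L)$ and $a=\mathbb EW'$.

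*Third bound.* We use Clarkson's (1995) sampling argument. On $\{W>j\}$, let $\theta_j$ be the minimum-norm solution of
$$\theta^\top(X_i-x)\le-1,\qquad i\le j,$$
with $\theta_0=0$. Given the first $j$ points, $\theta_j$ violates constraint $j+1$ with probability at least $D(x)$. A violation means either that $W=j+1$, or that $W>j+1$ and deleting the last constraint changes the solution $\theta_{j+1}$.

By the KKT conditions and Carathéodory's theorem, $\theta_{j+1}$ is a non-negative combination of at most $p$ vectors $x-X_i$ whose constraints are active. Deleting any other constraint leaves it optimal. Exchangeability therefore gives
$$D(x)\Pr(W>j)\le\Pr(W=j+1)+\frac p{j+1}\Pr(W>j+1).$$
Multiplying by $j+1$ and summing over $0\le j<L$ yields
$$\tfrac12D(x)\,\mathbb E\{W'(W'+1)\}\le(p+1)a.$$
Since $\mathbb EW'^2\ge a^2$, we obtain $a\le2(p+1)/D(x)$. As $L$ is arbitrary, $W$ is finite almost surely.

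*Second bound.* A point outside the hull of a sample is outside the hull of each subsample. Thus $\Pr(W'>i+j)\le\Pr(W'>i)\Pr(W'>j)$ for integers $i,j\ge0$. Summing over $i$ and $j$ gives $\mathbb E\{W'(W'+1)\}/2\le a^2$, so $\mathrm{Var}(W')\le a^2$.

Cut the sequence into consecutive blocks, ending each as soon as its hull contains $x$. The block lengths $W_1,W_2,\dots$ are independent copies of $W$. Put $W_j'=\min(W_j,L)$, and let $\nu$ be the first $j$ with $W_1'+\dots+W_j'\ge L$.

The first $\nu-1$ blocks lie within the first $n$ individuals. Each supports feasible weights of squared norm at most one. Averaging these disjointly supported weights shows that $N_n(x)\ge\nu-1$. Hence
$$\frac{n+1}{1+N_n(x)}\le\frac L\nu\le\sup_{j\ge1}\frac{W_1'+\dots+W_j'}j.\tag{S.7}$$
Sample means form a reverse martingale. By Doob's $L^2$ inequality, the right side has expectation at most $a+2\,\mathrm{Var}(W')^{1/2}\le3a$.

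*Convergence.* For every $n$, the left side of (S.7) is dominated by $\sup_j(W_1+\dots+W_j)/j$. By monotone convergence in $L$, this variable has mean at most $6(p+1)/D(x)$. Theorem 2(a) makes that bound integrable over $x=\bar X_k^*$ when $k\ge2$. Proposition 1 and dominated convergence complete the proof. ∎

#### A.2.5 Proof of Theorem 4

At $x=X_i$, the KKT representation and (S.1) give $\hat w_i(X_i)=\|\hat w(X_i)\|^2=1/N_n(X_i)$. This proves the identity for $\mathrm{df}_n$.

By (2), $N_n(X_n)=1+N_{n-1}(X_n)$. Exchangeability then gives
$$\mathbb E\,\mathrm{df}_n=\mathbb E\frac n{1+N_{n-1}(X_1^*)}.$$
As in Efron (1965), the event $W(X_1^*)\ge j$ says that a specified one of $j$ i.i.d. points is a vertex of their hull. It has probability $h_j/j$, so $\mathbb E\min\{W(X_1^*),n\}=H_n$. The second inequality in (4) now gives $\mathbb E\,\mathrm{df}_n\le3H_n$.

Put $A_n=\mathbb E\min\{n,1/D(X_1^*)\}$. The first inequality in (4) and Lemma S.1(a) give
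$$\mathbb E\,\mathrm{df}_n\ge\tfrac12\,\mathbb E\min\{n,1/s(X_1^*)\}\ge e^{-2}A_n.$$
The last inequality in (4) implies $H_n\le2(p+1)A_n$. In addition, (S.5) implies $A_n\ge2\{1+\log(n/2)\}\ge2\log n$. The two lower bounds follow because $2e^2<15$ and $2e^{-2}>1/4$. ∎

#### A.2.6 Proof of Theorem 5

*Part (a).* Let $C_1$ be the upper constant in Theorem 2(b). By (4) and Lemma S.1(a),
$$\mathbb E\frac{n+1}{1+N_n(\bar X_k^*)}\le3e^2(p+1)V_k\le45p\,e^{C_1p/k}.$$
If $k\ge4C_1p/\log(n/p)$, the right side is at most $45p(n/p)^{1/4}$. On the event $N_n<(n/p)^{1/2}$, we have $1+N_n\le2(n/p)^{1/2}$. Markov's inequality bounds the probability of this event by $90(p/n)^{1/4}$.

*Part (b).* We may assume $p\ge p_0$. By affine invariance, we may also assume that $\mathbb P$ is isotropic.

Suppose first that $n>p^2$. If $x$ can be matched, every closed half-space containing $x$ contains a sample point. Therefore
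$$\Pr\{N_n(x)>0\}\le nD(x)\le ne^{-I(x)}.$$
The hypothesis gives $\log n\le2\log(n/p)\le2cp/k$. For $c\le c_0/8$, (S.6) then yields
$$\Pr\{N_n(\bar X_k^*)>0\}\le ne^{-c_0p/(2k)}+e^{-c_0p/2}\le n^{-1}+e^{-c_0p/2}\le C/p.$$

Now suppose that $n\le p^2$. By (F5), all sample points have norm at most $C\sqrt p$, except with probability at most $p^2e^{-\sqrt p}$. When they do, (F6) bounds the volume of their hull by $\{C\log(n/p)/p\}^{p/2}$.

The vector $\sqrt k\,\bar X_k^*$ is isotropic and log-concave, so (F3) gives $\|g_k\|_\infty\le(Ck)^{p/2}$. Since the cohort is independent of the sample,
$$\Pr\{N_n(\bar X_k^*)>0\}\le p^2e^{-\sqrt p}+\Big\{\frac{Ck\log(n/p)}p\Big\}^{p/2}.$$
For sufficiently small $c$, the last term is at most $2^{-p}$, and the sum is at most $C/p$. ∎
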